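# A short proof of the continuity of approximate solution maps to set-valued equilibrium problems under a sharp cone condition

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of Danh's continuity theorem for approximate solution maps to parametric set-valued equilibrium problems. The constraint map is continuous with convex compact values, the objective map is cone-continuous and quasiconvex in Danh's sense, and approximate solutions are assumed to exist. Both semicontinuity properties follow from one inclusion between solution sets, and the original assumption of cone-sequentially compact values is not needed. We require a condition on the ordering cone that the original proof uses without assuming it. The original statement is false whenever this condition fails, so our proof covers every ordered normed space in which that statement is true. Under the same condition, we recover the application to set optimization problems.

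**Keywords** Approximate solution · Set-valued equilibrium problems · Semicontinuity · Ordering cone · Set optimization problems

**Mathematics Subject Classification** 49K40 · 90C31 · 49J53

## 1 Introduction

Equilibrium problems provide a common model for optimization problems, variational inequalities and noncooperative games (Kassay and Rădulescu 2018). Their set-valued versions are closely tied to set optimization (Khan et al. 2015). Since data are rarely exact and solutions are computed up to a tolerance, one wants approximate solution sets to vary continuously with both the data and the tolerance.

For set-valued equilibrium problems, Anh et al. (2020) studied this question by linear scalarization, and Anh et al. (2021) under relaxed concavity assumptions. Then, Anh et al. (2024) used the oriented distance function to treat cones with empty interior. Danh (2025, Theorem 3) replaced compactness of the objective values by the cone-sequential compactness of Durea and Florea (2024), a notion developed further by Han (2025, 2026). Danh's proof, the only one known to us, has two separate parts. The lower part establishes semicontinuity of an auxiliary map of strict solutions and passes to closures of lower limits. The upper part extracts convergent sequences from the objective values. Each part relies on a theorem of Han (2025).

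This article gives a simpler proof. Write $\operatorname{Sol}(\varepsilon,\lambda)$ for the set of $\varepsilon$-solutions at the parameter $\lambda$. We derive both semicontinuity properties from the inclusion

$$\bigcap_{r>\varepsilon}\operatorname{Sol}(r,\lambda)\ \subset\ \operatorname{cl}\bigcup_{0<s<\varepsilon}\operatorname{Sol}(s,\lambda), \tag{1}$$

which takes one application of quasiconvexity. It allows the tolerance to be frozen slightly below or slightly above $\varepsilon$, after which the definitions of cone semicontinuity apply directly. No sequence is selected in the image space, so neither Han's theorems nor any compactness of the objective values is needed.

One correction is unavoidable. Danh's theorem is printed for an arbitrary nontrivial pointed closed convex cone, and in that generality it is false (Example 1). Its proof uses properties of the cone that imply condition (H) of Sect. 2. We prove the theorem under (H), and show that it fails for every ordered normed space violating (H) (Proposition 1).

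The ingredients have classical antecedents. Moving along a segment towards a strictly feasible point is the Slater argument of parametric optimization (Hogan 1973), and Danh uses it at a fixed tolerance. Mixing solutions with different tolerances is familiar from continuity estimates for approximate solution maps; see, e.g., Li et al. (2012) and Anh et al. (2017). Lemma 2 is an argument of Berge's type (Berge 1963); compare Cotrina et al. (2026, Proposition 2.4(c)) for scalar inequalities. Our contribution is the use of (1) for both halves of the theorem, the resulting removal of the compactness assumption, and the exact condition on the cone.

Section 2 fixes the setting. Section 3 proves the semicontinuity results and the necessity of (H). Section 4 treats set optimization problems.

## 2 Preliminaries

Let $\mathbb X,\mathbb Y,\mathbb W$ be real normed spaces and $\mathcal C\subset\mathbb Y$ a nontrivial pointed closed convex cone. Let $\mathbb B$ be the closed unit ball of $\mathbb Y$, and put

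$$\mathbb R_{++}:=\,]0,+\infty[,\qquad \mathbb B_+:=\mathbb B\cap\mathcal C,\qquad D:=\mathcal C-\mathbb B_+ .$$

The set $D$ is convex, contains $0$, and satisfies $D+\mathcal C=D$. In particular, the sets $rD=\mathcal C-r\mathbb B_+$ increase with $r>0$.

Let $\Omega\subset\mathbb X$ be nonempty and convex, and let $\Lambda\subset\mathbb W$ be nonempty. Given maps $K:\Lambda\rightrightarrows\Omega$ and $F:\Omega\times\Omega\times\Lambda\rightrightarrows\mathbb Y$ with nonempty values, the problem is

**(SEP)** find $x\in K(\lambda)$ such that $F(x,y,\lambda)\cap\mathcal C\ne\emptyset$ for all $y\in K(\lambda)$.

For $G\subset\mathbb Y$, set

$$\Sigma(G,\lambda):=\{x\in K(\lambda)\mid F(x,y,\lambda)\cap G\neq\emptyset\quad\forall y\in K(\lambda)\}.$$

**Definition 1** (See Danh 2025, Definition 1) For $\varepsilon>0$, a point $x\in K(\lambda)$ is an *$\varepsilon$-solution* if $0\in F(x,y,\lambda)+\varepsilon\mathbb B_+-\mathcal C$ for all $y\in K(\lambda)$. The set of these points, denoted there by $\operatorname{Sol}_+(\mathrm{SEP})(\varepsilon,\lambda)$, is

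$$\operatorname{Sol}(\varepsilon,\lambda):=\Sigma(\varepsilon D,\lambda).$$

As in Danh (2025), **these sets are assumed to be nonempty throughout**.

**Definition 2** (See Göpfert et al. 2003) Let $Q$ be a set-valued map from a metric space to a normed space, the latter being $\mathbb Y$ in (c) and (d). Let $P\in\{\mathcal C,-\mathcal C\}$. At a point $w_0$, the map $Q$ is

(a) *upper semicontinuous* (usc) if, for each open $V\supset Q(w_0)$, we have $Q(w)\subset V$ for $w$ near $w_0$;

(b) *lower semicontinuous* (lsc) if, for each open $V$ meeting $Q(w_0)$, the set $Q(w)$ meets $V$ for $w$ near $w_0$;

(c) *$P$-usc* if, for each open $V\supset Q(w_0)$, we have $Q(w)\subset V+P$ for $w$ near $w_0$;

(d) *$P$-lsc* if, for each open $V$ meeting $Q(w_0)$, the set $Q(w)$ meets $V-P$ for $w$ near $w_0$.

It is *continuous* if (a) and (b) hold, and *$P$-continuous* if (c) and (d) hold.

**Lemma 1** (See Hu and Papageorgiou 1997) *Let $K$ be continuous with compact values, and let $\lambda_n\to\lambda$ in $\Lambda$.*

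(a) *Every $y\in K(\lambda)$ is the limit of a sequence $y_n\in K(\lambda_n)$.*

(b) *Every sequence $y_n\in K(\lambda_n)$ has a subsequence converging to a point of $K(\lambda)$.*

*Proof* In (a), lower semicontinuity gives $\operatorname{dist}(y,K(\lambda_n))\to0$. In (b), upper semicontinuity gives $\operatorname{dist}(y_n,K(\lambda))\to0$, and $K(\lambda)$ is compact. □

**Definition 3** (See Durea and Florea 2024) For $P\in\{\mathcal C,-\mathcal C\}$, a set $A\subset\mathbb Y$ is *$P$-sequentially compact* if, for each sequence $a_n\in A$, there are $p_n\in P$ such that a subsequence of $a_n-p_n$ converges to a point of $A$.

Danh's notion of quasiconvexity involves a set written $\operatorname{int}\mathbb B_+$. The interior in $\mathbb Y$ is empty when $\operatorname{int}\mathcal C=\emptyset$, and Example 1 of that paper suggests a relative interior. To cover these readings together, we fix any set $E$ satisfying

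$$E\subset\mathbb B_+,\qquad (1-t)\mathbb B_++tE\subset E\quad\forall t\in\,]0,1[. \tag{2}$$

The interiors of $\mathbb B_+$ in $\mathbb Y$ and in its affine hull both satisfy (2). So does its interior in $\mathcal C$, which is $\{c\in\mathcal C\mid\|c\|<1\}$. Below, "int" always means the interior in $\mathbb Y$.

**Definition 4** (See Danh 2025, Definition 5, where $E=\operatorname{int}\mathbb B_+$) A set-valued map $Q$ into $\mathbb Y$ is *$(\mathcal C,\mathbb R_{++})$-quasiconvex* on a convex set $M$ if, for all $x_1,x_2\in M$, $r_1,r_2>0$ and $t\in\,]0,1[$,

$$Q(x_1)\cap r_1D\ne\emptyset\ \text{ and }\ Q(x_2)\cap(\mathcal C-r_2E)\neq\emptyset\quad\Longrightarrow\quad Q(x_t)\cap(\mathcal C-r_tE)\ne\emptyset,$$

where $(x_t,r_t):=(1-t)(x_1,r_1)+t(x_2,r_2)$.

Applying (2) with the weight $tr_2/r_t$ gives

$$(1-t)r_1D+t(\mathcal C-r_2E)\subset\mathcal C-r_tE. \tag{3}$$

The condition on the cone is the following.

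**(H)** *$E\neq\emptyset$, and $D$ is a closed neighborhood of $0$.*

**Remark 1** (a) Danh's proof of lower semicontinuity selects a strict solution, which requires $E\ne\emptyset$, and asserts that $\mathcal C-E$ is open. The proof of upper semicontinuity asserts that $D$ is closed. These three statements imply (H), since $0\in\mathcal C-E\subset D$ when $E\neq\emptyset$.

(b) If $\operatorname{int}\mathcal C\ne\emptyset$, then $E\neq\emptyset$ in all three readings. Also $0\in\operatorname{int}D$, because $D\supset\mathcal C-e$ for $e\in\mathbb B\cap\operatorname{int}\mathcal C$. If $\mathbb Y$ is reflexive, then $D$ is closed, because $\mathbb B_+$ is weakly compact and $\mathcal C$ is weakly closed.

(c) For the positive cone of a normed lattice, $D=\{z\mid\|z^-\|\le1\}$. Hence (H) holds when $E$ is the interior of $\mathbb B_+$ in $\mathcal C$. This includes cones with empty interior, such as $\ell^p_+$ for $1\le p<\infty$.

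## 3 Semicontinuity of approximate solution maps to set-valued equilibrium problems

Semicontinuity of $F$ is always understood on $K(\Lambda)\times K(\Lambda)\times\Lambda$. The first lemma varies the parameter while keeping the target set fixed.

**Lemma 2** *Let $K$ be continuous with compact values, and let $G\subset\mathbb Y$ satisfy $G+\mathcal C\subset G$. Let $\lambda_n\to\lambda$ in $\Lambda$, $x_n\in K(\lambda_n)$ and $x_n\to x\in K(\lambda)$.*

(a) *If $G$ is open, $F$ is $(-\mathcal C)$-lsc and $x\in\Sigma(G,\lambda)$, then $x_n\in\Sigma(G,\lambda_n)$ for large $n$.*

(b) *If $G$ is closed, $F$ is $(-\mathcal C)$-usc and $x_n\in\Sigma(G,\lambda_n)$ for large $n$, then $x\in\Sigma(G,\lambda)$.*

*Proof* (a) Otherwise, along a subsequence, $F(x_n,y_n,\lambda_n)$ misses $G$ for some $y_n\in K(\lambda_n)$. By Lemma 1(b), we may assume $y_n\to y\in K(\lambda)$. Since $F(x,y,\lambda)$ meets $G$, the set $F(x_n,y_n,\lambda_n)$ meets $G+\mathcal C\subset G$ for large $n$, a contradiction.

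(b) Otherwise, $F(x,y,\lambda)$ lies in the open set $N:=\mathbb Y\setminus G$ for some $y\in K(\lambda)$. By Lemma 1(a), choose $y_n\in K(\lambda_n)$ with $y_n\to y$. Then $F(x_n,y_n,\lambda_n)\subset N-\mathcal C\subset N$ for large $n$, a contradiction. □

The second lemma varies the tolerance while keeping the parameter fixed.

**Lemma 3** *Let $E\ne\emptyset$, let $K(\lambda)$ be convex, and let $F(\cdot,y,\lambda)$ be $(\mathcal C,\mathbb R_{++})$-quasiconvex on $K(\lambda)$ for each $y\in K(\lambda)$. Then (1) holds for every $\varepsilon>0$.*

*Proof* Fix $e\in E$ and $a\in\operatorname{Sol}(\varepsilon/4,\lambda)$. By (2) and the identity

$$c-\frac\varepsilon4\, b=\Big(c+\frac\varepsilon4\, e\Big)-\frac\varepsilon2\cdot\frac{b+e}2\qquad(c\in\mathcal C,\ b\in\mathbb B_+),$$

the set $F(a,y,\lambda)$ meets $\mathcal C-\frac\varepsilon2E$ for every $y\in K(\lambda)$.

Let $x$ belong to the left side of (1), and let $t\in\,]0,1[$. Quasiconvexity, applied to $(x_1,r_1)=(x,(1+t/2)\varepsilon)$ and $(x_2,r_2)=(a,\varepsilon/2)$, gives

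$$(1-t)x+ta\in\operatorname{Sol}\big((1-t^2/2)\varepsilon,\lambda\big),$$

because $r_t=(1-t^2/2)\varepsilon$ and $E\subset\mathbb B_+$. Now let $t\to0$. □

We begin with lower semicontinuity.

**Theorem 1** *Let $E\neq\emptyset$ and $0\in\operatorname{int}D$. Assume that*

(i) *$K$ is continuous, and its values are convex and compact;*

(ii) *$F$ is $(-\mathcal C)$-lsc;*

(iii) *$F(\cdot,y,\lambda)$ is $(\mathcal C,\mathbb R_{++})$-quasiconvex on $K(\lambda)$ whenever $\lambda\in\Lambda$ and $y\in K(\lambda)$.*

*Then $\operatorname{Sol}$ is lsc on $\mathbb R_{++}\times\Lambda$.*

*Proof* Let $(\varepsilon_n,\lambda_n)\to(\varepsilon,\lambda)$ in $\mathbb R_{++}\times\Lambda$, and let $V$ be an open set meeting $\operatorname{Sol}(\varepsilon,\lambda)$. By (1), there are $s\in\,]0,\varepsilon[$ and $x\in V\cap\operatorname{Sol}(s,\lambda)$.

Fix $r\in\,]s,\varepsilon[$ and put $G:=\operatorname{int}(rD)$. Then $G+\mathcal C\subset G$. Moreover, $sD\subset G$, since $sD+(r-s)D=rD$ and $0\in\operatorname{int}D$. Choose $x_n\in K(\lambda_n)$ with $x_n\to x$. By Lemma 2(a), for large $n$,

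$$x_n\in V\cap\Sigma(G,\lambda_n)\subset V\cap\operatorname{Sol}(\varepsilon_n,\lambda_n).\qquad\square$$

We turn to upper semicontinuity. Only alternative (a) below is needed for the main theorem. Alternative (b) recovers Theorem 2 of Danh (2025) when $D$ is closed.

**Theorem 2** *Let $D$ be closed, $K$ continuous with compact values, and $F$ $(-\mathcal C)$-usc. Assume that one of the following holds:*

(a) *$E\ne\emptyset$, $K$ has convex values, and assumption (iii) of Theorem 1 is satisfied;*

(b) *$F$ has $(-\mathcal C)$-sequentially compact values on $K(\Lambda)\times K(\Lambda)\times\Lambda$.*

*Then $\operatorname{Sol}$ is usc on $\mathbb R_{++}\times\Lambda$.*

*Proof* Otherwise, there are $(\varepsilon_n,\lambda_n)\to(\varepsilon,\lambda)$ in $\mathbb R_{++}\times\Lambda$, an open set $V\supset\operatorname{Sol}(\varepsilon,\lambda)$, and points $x_n\in\operatorname{Sol}(\varepsilon_n,\lambda_n)\setminus V$. By Lemma 1(b), we may assume $x_n\to x\in K(\lambda)\setminus V$. Lemma 2(b) with $G=rD$ gives $x\in\operatorname{Sol}(r,\lambda)$ for every $r>\varepsilon$. We reach a contradiction by showing that $x\in\operatorname{Sol}(\varepsilon,\lambda)$.

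Under (a), inclusion (1) gives $x\in\operatorname{cl}\operatorname{Sol}(\varepsilon,\lambda)$. The set $\operatorname{Sol}(\varepsilon,\lambda)$ is closed, by Lemma 2(b) with $G=\varepsilon D$ and a constant parameter.

Under (b), fix $y\in K(\lambda)$ and choose $z_k\in F(x,y,\lambda)\cap(\varepsilon+1/k)D$. There are $c_k\in\mathcal C$ such that, along a subsequence, $z_k+c_k\to z\in F(x,y,\lambda)$. Since $(z_k+c_k)/(\varepsilon+1/k)\in D$ and $D$ is closed, $z\in\varepsilon D$. □

The main theorem follows at once.

**Theorem 3** *Let (H) hold. Assume that*

(i) *$K$ is continuous, and its values are convex and compact;*

(ii) *$F$ is $(-\mathcal C)$-continuous;*

(iii) *$F(\cdot,y,\lambda)$ is $(\mathcal C,\mathbb R_{++})$-quasiconvex on $K(\lambda)$ whenever $\lambda\in\Lambda$ and $y\in K(\lambda)$.*

*Then $\operatorname{Sol}$ is continuous on $\mathbb R_{++}\times\Lambda$.*

*Proof* Apply Theorems 1 and 2(a). □

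**Remark 2** Theorem 3 of Danh (2025) also assumes that $F$ has $(-\mathcal C)$-sequentially compact values. Convexity of $K(\lambda)$ is not listed in its assumption (i), but is part of its assumption (iii), since quasiconvexity is defined only on convex sets. Thus (H) is the only hypothesis we have added. The next result shows that it cannot be weakened, even for single-valued objective maps.

**Proposition 1** *Suppose that (H) fails. Then there is a problem (SEP) with $F$ single-valued and continuous which satisfies (i)–(iii) of Theorem 3, has an exact solution for every parameter, and has a discontinuous map $\operatorname{Sol}(1,\cdot)$.*

*Proof* Take $\mathbb X=\mathbb R$, $\Lambda=\mathbb W=\mathbb Y$, $K(\lambda)=\Omega=[0,1]$ and $F(x,y,\lambda)=\{\varphi(x)\lambda\}$, where $\varphi$ is a continuous real function with $\varphi(0)=0$. Then (i) and (ii) hold, $0$ is always an exact solution, and

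$$\operatorname{Sol}(1,\lambda)=\{x\in[0,1]\mid\varphi(x)\lambda\in D\}.$$

*Case 1: $D$ is not closed.* Take $\varphi(x)=x$, so that (iii) follows from (3). Choose $\lambda_n\in D$ with $\lambda_n\to\lambda\notin D$. The open set $\mathbb R\setminus\{1\}$ contains $\operatorname{Sol}(1,\lambda)$ but contains no $\operatorname{Sol}(1,\lambda_n)$. Hence upper semicontinuity fails.

*Case 2: $0\notin\operatorname{int}D$.* Take $\varphi(x)=x$ again, and choose $\lambda_n\to0$ with $\lambda_n/2\notin D$. Since $D$ is convex and contains $0$, we have $\operatorname{Sol}(1,\lambda_n)\subset[0,1/2]$. But $\operatorname{Sol}(1,0)=[0,1]$, so lower semicontinuity fails.

*Case 3: $E=\emptyset$.* Now (iii) is vacuous. Take $\varphi(x)=\min\{2x,1\}$. Then $\operatorname{Sol}(1,\lambda)$ contains $[1/2,1]$ if $\lambda\in D$, and misses $[1/2,1]$ otherwise.

Every point of $D$ is within distance $1$ of $\mathcal C$. For $c\in\mathcal C\setminus\{0\}$, however, $\operatorname{dist}(-nc,\mathcal C)=n\operatorname{dist}(-c,\mathcal C)\to\infty$. So $D\ne\mathbb Y$, and $D$ has a boundary point $\lambda$. At this point, lower semicontinuity fails if $\lambda\in D$, and upper semicontinuity fails if $\lambda\notin D$. □

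Condition (H) can fail in the plane, and also for a solid cone in a Banach space.

**Example 1** (a) For $\mathbb Y=\mathbb R^2$ and $\mathcal C=[0,+\infty[\,\times\{0\}$, the set $D$ has empty interior. Take $\Lambda=\mathbb R$, $K(\lambda)=[0,1]$ and $F(x,y,\lambda)=\{(0,\lambda x)\}$. All assumptions printed in Danh (2025, Theorem 3) hold. Yet $\operatorname{Sol}(\varepsilon,0)=[0,1]$, while $\operatorname{Sol}(\varepsilon,\lambda)=\{0\}$ for $\lambda\ne0$.

(b) We renorm a standard ordered space (see Malinowski 2018, Example 13). Let

$$\mathbb Y=\{f\in C[-1,1]\mid 2f(0)=f(-1)+f(1)\},\qquad\|f\|=\max|f|+\int_{-1}^1|f|.$$

This is a Banach space, and the cone $\mathcal C$ of its nonnegative functions has the constant $1$ as an interior point.

Put $w(\tau)=\tau$ and $w^+=\max\{w,0\}$. Then $-w\in rD$ if and only if some $b\in\mathbb Y$ satisfies $b\ge w^+$ and $\|b\|\le r$. Since $w^+\notin\mathbb Y$, every $b\in\mathbb Y$ with $b\geq w^+$ has $\|b\|>3/2$. On the other hand, the functions $b_n(\tau)=\max\{w^+(\tau),\frac12-n|\tau|\}$ belong to $\mathbb Y$, and $\|b_n\|\to3/2$. Thus $-w/r\in D$ exactly when $r>3/2$, and $D$ is not closed.

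**Remark 3** Suppose that all assumptions of Theorem 3 hold except closedness of $D$. The same argument then settles each individual problem: $\operatorname{Sol}$ is continuous at $(\varepsilon,\lambda)$ if and only if $\operatorname{Sol}(\varepsilon,\lambda)$ is closed.

Indeed, Theorem 1 still applies. For $\varepsilon<s<r$, we have $\operatorname{cl}(sD)\subset sD+(r-s)D=rD$. Lemma 2(b) with $G=\operatorname{cl}(sD)$ therefore shows that, when $(\varepsilon_n,\lambda_n)\to(\varepsilon,\lambda)$, every limit of points $x_n\in\operatorname{Sol}(\varepsilon_n,\lambda_n)$ lies in $\bigcap_{r>\varepsilon}\operatorname{Sol}(r,\lambda)$. Together with (1), this shows that the intersection equals $\operatorname{cl}\operatorname{Sol}(\varepsilon,\lambda)$. If $\operatorname{Sol}(\varepsilon,\lambda)$ is closed, the proof of Theorem 2(a) goes through. Otherwise, take $x\in\operatorname{cl}\operatorname{Sol}(\varepsilon,\lambda)\setminus\operatorname{Sol}(\varepsilon,\lambda)$. The open set $\mathbb X\setminus\{x\}$ then witnesses the failure of upper semicontinuity.

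The next example shows that removing sequential compactness enlarges the class of problems covered.

**Example 2** Let $\mathbb Y=\mathbb R^2$ with the maximum norm, $\mathcal C=\mathbb R^2_+$ and $E=\operatorname{int}\mathbb B_+$, so that (H) holds. Take $\Omega=\Lambda=[0,1]$, $K(\lambda)=[0,\lambda]$ and

$$F(x,y,\lambda)=\{(y-x,y-x)\}\cup(\{-1\}\times\mathbb R).$$

The map $F$ is continuous, being the union of a continuous single-valued map and a constant map. Since $x-y\le1$, its value meets $rD$ exactly when $x-y\le r$, and meets $\mathcal C-rE$ exactly when $x-y<r$. Hence Theorem 3 applies, and indeed $\operatorname{Sol}(\varepsilon,\lambda)=[0,\min\{\varepsilon,\lambda\}]$. The sequence $(-1,n)$ shows that no value of $F$ is $(-\mathcal C)$-sequentially compact.

## 4 Application to set optimization problems

Let $Q:\Omega\times\Lambda\rightrightarrows\mathbb Y$ have nonempty values, with each $Q(x,\lambda)-\mathcal C$ convex. Consider

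**(SOP)** minimize $Q(x,\lambda)$ subject to $x\in K(\lambda)$.

**Definition 5** (See Danh 2025, Definition 7) The set $\operatorname{Sol}_+(\mathrm{SOP})(\varepsilon,\lambda)$ of *ideally approximate solutions* is the set $\operatorname{Sol}(\varepsilon,\lambda)$ associated with

$$F(x,y,\lambda):=Q(y,\lambda)-Q(x,\lambda).$$

These sets are again assumed to be nonempty for $\varepsilon>0$.

**Definition 6** (See Seto et al. 2018) A set-valued map $T$ into $\mathbb Y$ is *$\mathcal C$-quasiconvex* on a convex set $M$ if, for all convex $A\subset\mathbb Y$, $x_1,x_2\in M$ and $t\in\,]0,1[$,

$$0\in(1-t)T(x_1)+tT(x_2)+A+\mathcal C\quad\Longrightarrow\quad0\in T((1-t)x_1+tx_2)+A+\mathcal C.$$

Under (H), we recover Corollary 1 of Danh (2025). Sequential compactness serves here only to pass cone upper semicontinuity from $Q$ to $F$.

**Corollary 1** *Let (H) hold. Assume that*

(i) *$K$ is continuous, and its values are convex and compact;*

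(ii) *for both $P=\mathcal C$ and $P=-\mathcal C$, the map $Q$ is $P$-continuous with $P$-sequentially compact values on $K(\Lambda)\times\Lambda$;*

(iii) *$Q(\cdot,\lambda)$ is $\mathcal C$-quasiconvex on $K(\lambda)$ for each $\lambda\in\Lambda$.*

*Then $\operatorname{Sol}_+(\mathrm{SOP})$ is continuous on $\mathbb R_{++}\times\Lambda$.*

*Proof* We verify (ii) and (iii) of Theorem 3.

⋄ *Quasiconvexity.* Let $u_i\in Q(y,\lambda)$ and $v_i\in Q(x_i,\lambda)$ satisfy $u_1-v_1\in r_1D$ and $u_2-v_2\in\mathcal C-r_2E$. The set $A:=\mathcal C-Q(y,\lambda)-r_tE$ is convex. Since $(1-t)u_1+tu_2\in Q(y,\lambda)-\mathcal C$, inclusion (3) gives $0\in(1-t)v_1+tv_2+A+\mathcal C$. Hence $0\in Q(x_t,\lambda)+A+\mathcal C$, which says that $F(x_t,y,\lambda)$ meets $\mathcal C-r_tE$.

⋄ *$(-\mathcal C)$-lower semicontinuity.* Let an open set $N$ contain $u-v$, where $u\in Q(y,\lambda)$ and $v\in Q(x,\lambda)$. Choose open sets $N_1\ni u$ and $N_2\ni v$ with $N_1-N_2\subset N$. For $(x',y',\lambda')$ near $(x,y,\lambda)$, the set $Q(y',\lambda')$ meets $N_1+\mathcal C$, and $Q(x',\lambda')$ meets $N_2-\mathcal C$. Thus $F(x',y',\lambda')$ meets $N+\mathcal C$.

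⋄ *$(-\mathcal C)$-upper semicontinuity.* Let $N\supset F(x,y,\lambda)$ be open. We claim that $F(x,y,\lambda)+2\delta\mathbb B\subset N-\mathcal C$ for some $\delta>0$. Otherwise, $u_n-v_n+w_n\notin N-\mathcal C$ for some $u_n\in Q(y,\lambda)$, $v_n\in Q(x,\lambda)$ and $w_n\to0$. Passing to subsequences twice, we find $c_n,d_n\in\mathcal C$ with $u_n+c_n\to u\in Q(y,\lambda)$ and $v_n-d_n\to v\in Q(x,\lambda)$. Then $u_n-v_n+w_n+c_n+d_n\in N$ for large $n$, a contradiction.

For $(x',y',\lambda')$ near $(x,y,\lambda)$, assumption (ii) gives

$$Q(y',\lambda')\subset Q(y,\lambda)+\delta\mathbb B-\mathcal C,\qquad Q(x',\lambda')\subset Q(x,\lambda)+\delta\mathbb B+\mathcal C.$$

Subtracting and using the claim, we obtain $F(x',y',\lambda')\subset N-\mathcal C$. □
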